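\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\toind{\overset{d}{\longrightarrow}}
\def\toinp{\overset{p}{\longrightarrow}}

\begin{document}
\begin{center}
{\Large\bf A short proof of the limit theory for an AR(1) model\\[3pt] with intercept and possibly infinite variance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We give a short, self-contained derivation of the limit distribution of the least squares estimator in an AR(1) model with a non-zero intercept and errors in the domain of attraction of the normal law. It covers all six regimes of \citet{LL} and rests on one central limit theorem for weighted sums, which we prove with characteristic functions. The derivation also shows that some of the normalizations in \citet{LL} fail for admissible error laws. We give a counterexample and prove the theorems with normalizations that are always valid.

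\section{Introduction}

Consider the autoregression
\begin{equation}\label{model}
y_t=\mu+\rho y_{t-1}+e_t,\qquad t=1,\dots,n,
\end{equation}
with independent and identically distributed (iid) centered errors. The behavior of its least squares estimator depends on the position of $\rho$ relative to the unit circle.

For $\mu=0$ and a finite error variance, explosive roots were treated by \citet{And}, near unit roots by \citet{CW} and \citet{Phi}, and moderate deviations from a unit root by \citet{PM}. \citet{HPW} studied moderate deviations with a possibly infinite variance.

For $\mu\ne0$ and a finite variance, see \citet{West} for the unit root, \citet{WY} for explosive roots and \citet{Fei} for moderate deviations. \citet{LL} allowed both $\mu\neq0$ and an infinite variance. Their main result, stated as four theorems, gives the joint limit of the estimators of $\mu$ and $\rho$ in these regimes:
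\begin{itemize}\itemsep0pt
\item P1) $\rho$ is fixed and $|\rho|<1$;
\item P2) $\rho$ is fixed and $|\rho|>1$;
\item P3) $\rho=1$;
\item P4) $\rho=1+c/n$ with $c\ne0$;
\item P5) $\rho=1+c/n^\alpha$ with $c<0$ and $0<\alpha<1$;
\item P6) $\rho=1+c/n^\alpha$ with $c>0$ and $0<\alpha<1$.
\end{itemize}
Theirs is the only proof in this generality that we know of. It truncates the errors separately for each regime and appeals to martingale and functional central limit theorems, referring to the papers above for several steps. It then expands three determinants, whose leading terms cancel under P5).

Our proof has one limit theorem, Lemma~\ref{clt}, which applies directly to the untruncated errors. We also center the regressor, so that no leading terms cancel. The six regimes then fall into three pairs, P1)/P5), P2)/P6) and P3)/P4), with one argument for each pair. The last two pairs need only Lemma~\ref{clt} and first moments. We use no functional limit theorem, no Lindeberg condition and no earlier result on autoregressions.

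The statements of \citet{LL} cannot all be proved as printed, because some of them are false. We recover their Theorem 3 unchanged, and their Theorems 1 and 4 unchanged when the variance is finite. When it is infinite, Theorems 1 and 4 need different slowly varying factors in the rates. We find these factors and determine exactly when the printed ones are right. In their Theorem 2 a scale factor must be removed from the limit. Remarks~\ref{r1}--\ref{r4} give the details. We add no assumption on the errors.

Section 2 states the results, with the theorems numbered as in \citet{LL}. Section 3 contains all the proofs, and Section 4 concludes.

\section{Methodology and main results}

Unmarked sums run over $t=1,\dots,n$. Put $S_n=\sum e_t$, $\bar e=S_n/n$ and $\bar y=n^{-1}\sum y_{t-1}$. The normal equations give
\begin{equation}\label{ols}
\hat\rho-\rho=\frac{\sum y_{t-1}e_t-\bar e\sum y_{t-1}}{\sum y_{t-1}^2-n^{-1}(\sum y_{t-1})^2},
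\qquad
\hat\mu-\mu=\bar e-\bar y\,(\hat\rho-\rho).
\end{equation}
The first ratio does not change when a constant is subtracted from every $y_{t-1}$. For $\rho\ne1$ we may therefore compute it from
\begin{equation}\label{z}
z_t=y_t-\frac{\mu}{1-\rho}=\rho^tz_0+u_t,\qquad\text{where } u_t=\sum_{j=1}^t\rho^{t-j}e_j .
\end{equation}

Throughout, $\mu\neq0$ and the conditions of \citet{LL} are in force:
\begin{itemize}\itemsep0pt
\item C1) $e_1,e_2,\dots$ are iid with mean zero;
\item C2) $y_0=O_p(1)$;
\item C3) $l(x)=E[e_1^2I(|e_1|\le x)]$ is eventually positive and slowly varying at infinity.
\end{itemize}
Under P2) the limit involves $y_0$. In that case $y_0$ is understood to be a constant or, more generally, a fixed random variable independent of the errors.

Write $\sigma^2=Ee_1^2\in(0,\infty]$ and $b_0=\inf\{x\ge1:l(x)>0\}$, and for real $j\ge1$ let
\[
b_j=\inf\{s\ge b_0+1:\ j\,l(s)\le s^2\}.
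\]
Since $l$ is nondecreasing and right continuous, $j\,l(b_j)\le b_j^2$, with equality for large $j$. We use two standard facts on slow variation \citep[Sections 1.3 and 1.5]{BGT}. The first is $l(x)=x^{o(1)}$, which gives $b_j=j^{1/2+o(1)}$. The second is Potter's bound
\begin{equation}\label{potter}
l(\lambda x)\le C\sqrt\lambda\;l(x),\qquad \lambda\ge1,\quad x\ge b_0+1 .
\end{equation}
Here and below $C$ is a generic constant. Finally, set
\[
k=n^\alpha,\qquad\text{with $\alpha=0$ under P1) and P2).}
\]

Call weights $w_t=w_{nt}$ \emph{predictable} if each $w_t$ is a function of $e_1,\dots,e_{t-1}$. The function
\[
\psi(w)=E\min(w^2e_1^2,1)
\]
will play the part of the variance of $we_1$.

\begin{lemma}\label{clt}
Let the weights $w_t$ be predictable and let $\nu\ge0$ be a constant.
\begin{itemize}\itemsep0pt
\item[i)] If $\max_t|w_t|\toinp0$ and $\sum\psi(w_t)\toinp\nu$, then $\sum w_te_t\toind N(0,\nu)$.
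\item[ii)] Let $j=j_n\to\infty$. If $\max_t|w_t|=O_p(1)$, $\sum|w_t|=O_p(j)$ and $j^{-1}\sum w_t^2\toinp\nu$, then $b_j^{-1}\sum w_te_t\toind N(0,\nu)$.
\end{itemize}
\end{lemma}

In particular $S_n/b_n\toind N(0,1)$. For nonrandom weights, part i) is essentially in \citet{PS}. The passage to predictable weights is the classical principle of conditioning; see \citet{Jak}.

\subsection{Limit theory for the stationary case}

The two lemmas of this subsection serve both P1) and P5). In these regimes $\sum_{j\ge0}|\rho|^j=O(k)$ and $\sum\rho^{2t-2}\sim(1-\rho^2)^{-1}\sim vk$, where
\[
v=\frac1{1-\rho^2}\ \text{ under P1)},\qquad v=-\frac1{2c}\ \text{ under P5)}.
\]
For $0<x\le\infty$ let $T(x)=\sum\min(u_{t-1}^2,x^2)$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{lemma}\label{lln}
Under P1) or P5) the following hold.
\begin{itemize}\itemsep0pt
\item[i)] If $x_n\le b_n$ and $x_n/b_k\to\infty$, then $\displaystyle\sup_{x_n\le x\le b_n}E\Big|\frac{T(x)}{nk\,l(x)}-v\Big|\to0$.
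\item[ii)] $T(\infty)/(kb_n^2)\toinp v$.
\item[iii)] For nonrandom $w=(w_1,\dots,w_n)$, $\sum w_tu_{t-1}=O_p\big(k\sqrt{l(b_n)}\,\|w\|\big)$.
\end{itemize}
\end{lemma}

The numerator in \eqref{ols} involves
\[
A=\sum\rho^{t-1}e_t\qquad\text{and}\qquad Q=\sum u_{t-1}e_t .
\]
Since $Q$ is a sum of products of errors, we normalize it through the law of $e_1e_2$. For stationary moving averages this idea goes back to \citet{DR}. Define
\begin{align*}
M_n(s)&=E\big[e_1^2e_2^2\,I(|e_1|\le b_n,\ |e_2|\le b_n,\ |e_1e_2|\le s)\big]=\int_{(0,b_n]}l\Big(b_n\wedge\frac sr\Big)\,dl(r),\\
B_n&=\sup\{s\ge0:\ s^2\le nk\,M_n(s)\},\qquad \tau_n=\frac{B_n}{\sqrt{nk}\;l(b_n)} .
\end{align*}
As $M_n$ is nondecreasing and bounded by $l(b_n)^2$, we have $B_n^2=nk\,M_n(B_n)$ and $\tau_n\le1$.

\begin{lemma}\label{quad}
Under P1) or P5) the following hold.
\begin{itemize}\itemsep0pt
\item[i)] $b_nb_k=O(B_n)$ and $B_n^2/(kb_n^2)\to\sigma^2$. Hence $B_n=n^{(1+\alpha)/2+o(1)}$, and $\tau_n\to1$ if $\sigma<\infty$.
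\item[ii)] $Q/B_n\toind N(0,v)$.
\item[iii)] $Q/B_n$ is asymptotically independent of $S_n/b_n$ under P1), and of $A/b_k$ under P5) with $\sigma<\infty$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t1}
Under P1), with the convention $1/\infty=0$,
\[
\Big(\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu),\ \frac{\sqrt n}{\tau_n}(\hat\rho-\rho)\Big)
\toind\Big(W_1-\frac{\mu(1+\rho)}{\sigma}W_2,\ (1-\rho^2)W_2\Big),
\]
where $W_1\sim N(0,1)$ and $W_2\sim N(0,1/(1-\rho^2))$ are independent.
\end{theorem}

\begin{remark}\label{r1}
Theorem 1 of \citet{LL} has $1$ in place of $\tau_n$. The limit is nondegenerate, so their statement holds if and only if $\tau_n\to1$. This is the case when $\sigma<\infty$. It is also the case whenever $l(x^2)\sim l(x)$, because $M_n(B_n)\ge l(n^{1/5})^2$ for large $n$.

For a counterexample, let $e_1$ have density $|x|^{-3}I(|x|\ge1)$, so that $l(x)=2\log x$ for $x\geq 1$. Then $\tau_n^2=M_n(B_n)/l(b_n)^2$ is the area of $\{(s,t)\in[0,1]^2:s+t\le\log B_n/\log b_n\}$. By Lemma~\ref{quad} i), $\log B_n/\log b_n\to1+\alpha$, and so
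\begin{equation}\label{example}
\tau_n^2\to1-(1-\alpha)^2/2 .
\end{equation}
Under P1) the limiting variance of $\sqrt n(\hat\rho-\rho)$ is thus $(1-\rho^2)/2$ rather than $1-\rho^2$. The step that fails in the earlier proof is the Lindeberg condition for products of errors truncated at $b_n$.
\end{remark}

\subsection{Limit theory for the explosive case}

When $|\rho|>1$, the series below converges absolutely almost surely, since $E|e_1|<\infty$.

\begin{theorem}\label{t2}
Under P2),
\[
\Big(\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu),\ \rho^n(\hat\rho-\rho)\Big)
\toind\Big(W_1,\ \frac{(\rho^2-1)\,U_1}{U_2+\mu\rho/(\rho-1)}\Big),
\]
where $W_1\sim N(0,1)$, $U_1\overset d=\sum_{t\ge1}\rho^{1-t}e_t$ and $U_2\overset d=\rho y_0+\sum_{t\ge1}\rho^{1-t}e_t$ are independent. Both $U_1$ and the denominator are almost surely non-zero.
\end{theorem}

\begin{remark}\label{r2}
\citet{LL} divide the $m$th partial sums of these series by $\sqrt{l(b_m)}$ before letting $m\to\infty$. This changes nothing if $\sigma=1$. For other finite $\sigma$ it has the effect of multiplying $y_0$ and $\mu$ by $\sigma$. For $\sigma=\infty$ it gives $U_1=0$, contrary to Theorem~\ref{t2}. The division should therefore be dropped.
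\end{remark}

\subsection{Limit theory for the unit root and near unit root cases}

Take $c=0$ under P3). Let $J_c(s)=\int_0^se^{cr}dr$, let $W$ be a standard Brownian motion, and define, with all integrals over $[0,1]$,
\[
d=\int J_c^2-\Big(\int J_c\Big)^2,\quad
Y_1=W(1)\int J_c^2-\int J_c\int J_c\,dW,\quad
Y_2=\int J_c\,dW-W(1)\int J_c .
\]
Here $d>0$ because $J_c$ is not constant.

\begin{theorem}\label{t3}
Under P3) or P4),
\[
\Big(\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu),\ \sqrt{\frac{n^3}{l(b_n)}}\,(\hat\rho-\rho)\Big)\toind\Big(\frac{Y_1}d,\ \frac{Y_2}{\mu d}\Big).
\]
\end{theorem}

\subsection{Limit theory for the moderate deviation cases}

Let $V_{21}\sim N(0,1)$ and $V_{12},V_{14},V_{23}\sim N(0,1/(2|c|))$ be independent. Lemma~\ref{clt} ii) with $j=k=n^\alpha$ gives
\begin{equation}\label{geo}
\frac A{b_k}\toind V_{12}\ \text{ under P5)},\qquad
\frac1{b_k}\sum\rho^{t-1-n}e_t\toind V_{23}\ \text{ under P6)}.
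\end{equation}

\begin{theorem}\label{t4}
1) Under P5),
\[
\big(a_n(\hat\mu-\mu),\ a_nn^\alpha(\hat\rho-\rho)\big)\toind\Big(\frac\mu c,\ 1\Big)\frac Zd .
\]
Here, if $\sigma<\infty$, then $a_n=n^{\max(\alpha,1/2)-\alpha/2}$ and
\[
Z=\frac{\mu\sigma}cV_{12}I(\alpha\ge\tfrac12)+\sigma^2V_{14}I(\alpha\le\tfrac12),\qquad
d=\frac{\mu^2}{-2c^3}I(\alpha\ge\tfrac12)+\frac{\sigma^2}{-2c}I(\alpha\le\tfrac12).
\]
If $\sigma=\infty$, then
\[
(a_n,\ Z,\ d)=
\begin{cases}
\big(\sqrt{n^\alpha/l(b_k)},\ \ \mu V_{12}/c,\ \ \mu^2/(-2c^3)\big),&\alpha>1/2,\\[3pt]
\big(\sqrt{n^{1-\alpha}}/\tau_n,\ \ V_{14},\ \ 1/(-2c)\big),&\alpha\le1/2.
\end{cases}
\]
2) Under P6),
\[
\Big(\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu),\ \sqrt{\frac{n^{3\alpha}}{l(b_k)}}\,\rho^n(\hat\rho-\rho)\Big)\toind\Big(V_{21},\ \frac{2c^2}\mu V_{23}\Big).
\]
\end{theorem}

\begin{remark}\label{r4}
Theorem 4 of \citet{LL} has $1$ in place of $\tau_n$ and $l(b_n)$ in place of $l(b_k)$. Under P5) with $\alpha\le1/2$, it therefore holds if and only if $\tau_n\to1$. In the remaining cases it holds if and only if $l(b_k)\sim l(b_n)$. Both conditions are met when $l(x^2)\sim l(x)$, and in particular when $\sigma<\infty$. Both fail in the example of Remark~\ref{r1}, by \eqref{example} and because $l(b_k)/l(b_n)\to\alpha$.
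\end{remark}

\section{Detailed proofs of the main results}

By Fubini's theorem, and then by C3) and dominated convergence using \eqref{potter},
\begin{equation}\label{tail}
E\min\big(|e_1|^3/x,\ x|e_1|\big)=\int_0^1\{l(x/s)-l(xs)\}\,ds=o(l(x)),\qquad x\to\infty .
\end{equation}
Thus $x^2P(|e_1|>x)$, $xE[|e_1|I(|e_1|>x)]$ and $x^{-2}E[e_1^4I(|e_1|\le x)]$ are all $o(l(x))$, as is well known \citep[Lemma 1]{CSW}. In particular,
\begin{equation}\label{psi}
\psi(w)\sim w^2\,l(1/|w|),\qquad w\to0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{clt}]
i) Let $\phi$ be the characteristic function of $e_1$ and fix $\theta\ne0$. For real $y$,
\[
|e^{\mathrm iy}-1-\mathrm iy+\tfrac12y^2I(|y|\le1)|\le2\min(|y|^3,|y|).
\]
Taking $y=\theta we_1$ and using \eqref{tail}, \eqref{psi} and C3), we get $\log\phi(\theta w)\sim-\frac12\theta^2\psi(w)$ as $w\to0$. Choose $\delta>0$ with $|\log\phi(\theta w)|\le\theta^2\psi(w)$ for $|w|\le\delta$.

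Replace $w_t$ by $0$ whenever $|w_t|>\delta$ or $\sum_{s\le t}\psi(w_s)>\nu+1$. The weights stay predictable, and with probability tending to one none of them changes. Now $\Pi=\prod_t\phi(\theta w_t)$ satisfies $|1/\Pi|\le e^{\theta^2(\nu+1)}$ and $1/\Pi\toinp e^{\theta^2\nu/2}$. Integrating out $e_n,\dots,e_1$ in turn gives
\[
E\Big[\exp\Big(\mathrm i\theta\sum w_te_t\Big)\Big/\Pi\Big]=1 .
\]
By bounded convergence, $E\exp(\mathrm i\theta\sum w_te_t)\to e^{-\theta^2\nu/2}$.

ii) By \eqref{psi}, $j\psi(w/b_j)\sim w^2\,l(b_j/|w|)/l(b_j)$ uniformly for bounded $w\neq0$. The ratio $l(b_j/|w|)/l(b_j)$ tends to $1$ uniformly for $|w|$ in compact subsets of $(0,\infty)$, and it is at most $C|w|^{-1/2}$ for $|w|\le1$. Hence
\begin{equation}\label{unif}
j\psi(w/b_j)=w^2+o(1)|w|\qquad\text{uniformly for bounded }w .
\end{equation}
So part i) applies to the weights $w_t/b_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lln}]
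i) It suffices to treat an arbitrary sequence $x=x(n)\in[x_n,b_n]$. Write $l=l(x)$. For large $n$, the definition of $b_n$ gives $x^2\le nl$, and \eqref{potter} gives $kl\le Cb_k^2\sqrt{x/b_k}=o(x^2)$.

Let $e_t'$ be $e_tI(|e_t|\le x)$ minus its mean, let $e_t''=e_t-e_t'$, and split $u_t=u_t'+u_t''$ accordingly. By \eqref{tail},
\[
Ee_t'^2\sim l,\qquad Ee_t'^4=o(x^2l),\qquad E|e_t''|=o(l/x).
\]
Therefore, uniformly in $t$,
\[
Eu_t'^2=O(kl),\qquad Eu_t'^4\le3(Eu_t'^2)^2+Ck\,Ee_1'^4=o(x^2kl),\qquad E|u_t''|=o(kl/x).
\]
As in \citet{PM}, square the recursion $u_t'=\rho u_{t-1}'+e_t'$ and sum:
\[
(1-\rho^2)\sum u_{t-1}'^2=\sum e_t'^2+2\rho\sum u_{t-1}'e_t'-u_n'^2 .
\]
The first sum on the right has mean asymptotic to $nl$ and variance $o(nx^2l)=o(n^2l^2)$. The second has orthogonal terms, so its second moment is $O(nkl^2)=o(n^2l^2)$. The last term has mean $O(kl)=o(nl)$. Hence
\begin{equation}\label{uprime}
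\frac1{nkl}\sum u_{t-1}'^2\to v\quad\text{in }L^1 .
\end{equation}
Finally, $|\min(u_t^2,x^2)-u_t'^2|\le2x|u_t''|+u_t'^4/x^2$, and the right side has mean $o(kl)$. This proves i).

For the other two parts take $x=b_n$, so that $E|e_t''|=o(b_n/n)$.

ii) By the triangle inequality, $(\sum u_{t-1}''^2)^{1/2}\le(1-\rho^2)^{-1/2}\sum|e_t''|=o_p(\sqrt k\,b_n)$. Combine this with \eqref{uprime}.

iii) We have $\sum w_tu_{t-1}=\sum_{j\ge1}\rho^{j-1}\sum_{j<t\le n}w_te_{t-j}$. Each inner sum has $L^1$ norm at most $\|w\|\sqrt{l(b_n)}+\sqrt n\,\|w\|\,E|e_1''|\le C\|w\|\sqrt{l(b_n)}$, and $\sum_{j\geq1}|\rho|^{j-1}=O(k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quad}]
i) For large $n$ the ratio $k\,l(b_k)/b_k^2$ is a constant in $(0,1]$. Fix $\varepsilon>0$ with $\varepsilon^2$ below that constant. Then, for large $n$,
\[
nk\,M_n(\varepsilon b_nb_k)\ge n\,l(\varepsilon b_n)\,k\,l(b_k)\ge(\varepsilon b_nb_k)^2 ,
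\]
so $B_n\ge\varepsilon b_nb_k\ge\varepsilon b_n$. For each fixed $K\ge1$ it follows that, eventually,
\[
l(b_n)\ \ge\ \frac{B_n^2}{kb_n^2}=\frac{M_n(B_n)}{l(b_n)}\ \ge\ \frac{l(K)\,l(\varepsilon b_n/K)}{l(b_n)} .
\]
Let $n\to\infty$ and then $K\to\infty$ to get $B_n^2/(kb_n^2)\to\sigma^2$.

ii) We check the conditions of Lemma~\ref{clt} i) for the weights $u_{t-1}/B_n$. Choose $h=h_n=o(b_n)$ such that
\[
l(h)\sim l(b_n),\qquad nP(|e_1|>h)\to0,\qquad h/b_k\to\infty .
\]
These relations hold for $h=\delta b_n$ with any fixed $\delta>0$, and hence also when $\delta\to0$ slowly enough. By Lemma~\ref{lln} and part i),
\[
\max_tu_{t-1}^2\le h^2+T(\infty)-T(h)=o_p(kb_n^2)=o_p(B_n^2).
\]
Next, since $dl(r)=r^2P(|e_1|\in dr)$, the definition of $\psi$ gives
\[
\sum\psi(u_{t-1}/B_n)=B_n^{-2}\int_{(0,\infty)}T(B_n/r)\,dl(r).
\]
As $T(x)\le nx^2$, the range $r>h$ contributes at most $nP(|e_1|>h)\to0$. On the range $r\le h$, replace $B_n/r$ by $x(r)=b_n\wedge(B_n/r)$. This divides the integral by a factor between $1$ and $T(\infty)/T(b_n)\toinp1$. There we have $x(h)\le x(r)\le b_n$, and $x(h)/b_k\to\infty$ by part i). So Lemma~\ref{lln} i) and Fubini's theorem give
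\[
\sum\psi(u_{t-1}/B_n)=\{v+o_p(1)\}\,\frac{nk}{B_n^2}\int_{(0,h]}l(x(r))\,dl(r)+o(1).
\]
The integrand is nonincreasing. Extending the integral to $(0,b_n]$ therefore multiplies it by a factor between $1$ and $l(b_n)/l(h)\to1$. The extended integral is $M_n(B_n)=B_n^2/(nk)$. Thus $\sum\psi(u_{t-1}/B_n)\toinp v$, as required.

iii) Fix real numbers $a,a'$. Let $w_t=a/b_n$ under P1) and $w_t=a\rho^{t-1}/b_k$ under P5), and let $w_t'=a'u_{t-1}/B_n$. By \eqref{psi}, \eqref{unif} and the proof of ii), $\sum\psi(w_t)$ and $\sum\psi(w_t')$ converge in probability to the limiting variances of $\sum w_te_t$ and $\sum w_t'e_t$. By Lemma~\ref{clt} i) and the Cram\'er--Wold device, it remains to show that
\[
D=\sum\{\psi(w_t+w_t')-\psi(w_t)-\psi(w_t')\}\toinp0 .
\]
If $\sigma<\infty$, then $\psi(w)\sim\sigma^2w^2$ and $\|w\|=O(1)$, so Lemma~\ref{lln} iii) gives
\[
D=2\sigma^2\sum w_tw_t'+o_p(1)=O_p(k/B_n)+o_p(1)=o_p(1).
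\]
Now let $\sigma=\infty$ under P1). The function $\sqrt\psi$ is even, and it is subadditive by Minkowski's inequality. Also $\psi(uw)\le(1+|u|)^2\psi(w)$. Hence
\[
|D|\le2\sum\sqrt{\psi(w_t)\psi(w_t')}\le2\sqrt{\psi(a/b_n)\,\psi(a'/B_n)}\ \sum(1+|u_{t-1}|).
\]
The square root is $o(1/n)$ by \eqref{unif}, since $b_n/B_n\to0$. The last sum has mean $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1} and of Theorem \ref{t4}, part 1)]
In both regimes $z_0=O_p(k)$ and $A=O_p(b_k)$. Under P5), moreover, $z_0/k\toinp\mu/c$. Lemma~\ref{lln} iii) gives $\sum u_{t-1}=O_p(kb_n)$ and $\sum\rho^{t-1}u_{t-1}=o_p(kb_n)$. So by \eqref{z} and Lemma~\ref{lln} ii),
\[
\sum z_{t-1}=O_p(k)(|z_0|+b_n),\quad
\sum z_{t-1}^2=\{v+o_p(1)\}\,k(z_0^2+b_n^2),\quad
\sum z_{t-1}e_t=z_0A+Q .
\]
The two centering terms in \eqref{ols} are negligible:
\[
n^{-1}\Big(\sum z_{t-1}\Big)^2=O_p(k/n)\sum z_{t-1}^2,\qquad
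\bar e\sum z_{t-1}=O_p\Big(\frac{k^2b_n}n+k\,l(b_n)\Big)=o_p(kb_k+B_n).
\]
The last step compares powers of $n$, using $kb_k=n^{3\alpha/2+o(1)}$, $B_n=n^{(1+\alpha)/2+o(1)}$ and $\alpha<1$. We conclude that
\begin{equation}\label{main}
\hat\rho-\rho=\frac{z_0A+Q+o_p(kb_k+B_n)}{vk\,(z_0^2+b_n^2)},\qquad
\bar y=\frac\mu{1-\rho}+o_p(k).
\end{equation}
We read off the limit of $\hat\rho$ from \eqref{main}, \eqref{geo} and Lemma~\ref{quad}.

(a) Suppose $\alpha<1/2$, which includes P1), or $\alpha=1/2$ and $\sigma=\infty$. Then $k=o(b_n)$, and hence $kb_k=o(B_n)$. Since $kb_n^2/B_n=\sqrt{nk}/\tau_n$,
\[
\frac{\sqrt{nk}}{\tau_n}(\hat\rho-\rho)=\frac{Q}{vB_n}+o_p(1).
\]

(b) Suppose $\alpha>1/2$. Then $b_n=o(k)$ and $B_n=o(kb_k)$, so
\[
\sqrt{\frac{k^3}{l(b_k)}}\,(\hat\rho-\rho)=\frac c{v\mu}\,\frac A{b_k}+o_p(1)\toind-\frac{2c^2}\mu V_{12}.
\]

(c) Suppose $\alpha=1/2$ and $\sigma<\infty$. Then $b_n\sim\sigma k$, $b_k\sim\sigma k^{1/2}$ and $B_n\sim\sigma^2k^{3/2}$, so
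\[
k^{3/2}(\hat\rho-\rho)\toind\frac{\mu\sigma V_{12}/c+\sigma^2V_{14}}{v(\mu^2/c^2+\sigma^2)} .
\]

These are the stated limits for $\hat\rho$; when $\sigma<\infty$, use $\tau_n\to1$ and $l(b_k)\to\sigma^2$.

For $\hat\mu$ we use the second formula in \eqref{ols}. Under P1) it gives
\[
\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu)=\frac{S_n}{b_n}-\mu(1+\rho)\frac{\tau_n}{\sqrt{l(b_n)}}\,\frac Q{B_n}+o_p(1).
\]
Here $\tau_n/\sqrt{l(b_n)}\to1/\sigma$, so Lemma~\ref{quad} iii) yields Theorem~\ref{t1}. Under P5) we have $a_n=n^{\max(\alpha,1-\alpha)/2+o(1)}$, so $a_n\bar e\toinp0$. Therefore $a_n(\hat\mu-\mu)=(\mu/c)\,a_nk(\hat\rho-\rho)+o_p(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} and of Theorem \ref{t4}, part 2)]
Following \citet{And}, we isolate the exponentially growing part of the process. Put
\[
R_t=\sum_{j\ge1}\rho^{-j}e_{t+j},\qquad \xi=z_0+R_0,\qquad \eta=\sum\rho^{t-1-n}e_t .
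\]
Then $z_t=\rho^t\xi-R_t$ and $E|R_t|=O(k)$, and $\eta$ has the same law as $R_0-\rho^{-n}R_n$. In both regimes $|\rho|^{-n}$ tends to zero faster than any power of $1/n$.

Under P6), \eqref{geo} gives $\eta/b_k\toind V_{23}$. Hence $R_0=O_p(b_k)$ and $\xi/k\toinp\mu/c$.

Under P2), $\eta\toind R_0$. Moreover $R_0$ has no atoms, by the following classical argument. Otherwise, let $F$ be the finite set of its atoms of largest mass. We have $\rho R_0=e_1+R_1$, where $R_1$ is a copy of $R_0$ independent of $e_1$. So maximality forces $\rho x-e_1\in F$ almost surely for each $x\in F$. Thus $x\mapsto\rho x-e_1$ permutes $F$, and summing over $F$ shows that $e_1$ is constant. This contradicts C1) and C3). It follows that $R_0\neq0$ and $\xi\ne0$ almost surely.

In both regimes, then, $1/\xi=O_p(1)$ and $\eta=O_p(b_k)$. The rescaled regressor $q_t=z_{t-1}/(\rho^n\xi)$ satisfies
\[
\sum|q_t-\rho^{t-1-n}|=O_p(nk|\rho|^{-n}).
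\]
Since $\max_t|e_t|=O_p(n)$, we obtain
\[
\sum q_t=O_p(k),\qquad \sum q_t^2=\frac1{\rho^2-1}+o_p(1),\qquad \sum q_te_t=\eta+o_p(1).
\]
Now $1/(\rho^2-1)$ has exact order $k$, while $k^2/n=o(k)$ and $k\bar e=o_p(b_k)$. So \eqref{ols} gives
\begin{equation}\label{exp1}
\rho^n\xi\,(\hat\rho-\rho)=(\rho^2-1)\{\eta+o_p(b_k)\}.
\end{equation}
Also $\bar y=\rho^n\xi\,O_p(k/n)$, so that $\bar y(\hat\rho-\rho)=O_p(b_k/n)=o_p(b_n/n)$. Hence
\begin{equation}\label{exp2}
\sqrt{\frac n{l(b_n)}}\,(\hat\mu-\mu)=\frac{S_n}{b_n}+o_p(1).
\end{equation}

It remains to see that $R_0$, $S_n/b_n$ and $\eta/b_k$ may be treated as independent. Let $m=\lceil\sqrt{nk}\,\rceil$. Keep only the errors with $t\le m$ in $R_0$, those with $m<t\le n-m$ in $S_n$, and those with $t>n-m$ in $\eta$. The three resulting sums are independent. The changes in $R_0$ and $\eta$ are $O_p(k|\rho|^{-m})=o_p(1)$, and the change in $S_n$ is $O_p(b_m)=o_p(b_n)$.

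Both results now follow from \eqref{exp1} and \eqref{exp2}. Under P2), $\rho\eta\toind U_1$ and $\rho\xi\overset d=U_2+\mu\rho/(\rho-1)$. Under P6), $k^2(\rho^2-1)/\xi\toinp2c^2/\mu$ and $k^2/b_k=\sqrt{n^{3\alpha}/l(b_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
As in \citet{West}, the drift dominates the regressor. The powers $\rho^t$, $t\le n$, are bounded. Summation by parts gives $u_t=S_t+(c/n)\sum_{j<t}\rho^{t-1-j}S_j$. Hence $\max_t|u_t|\le C\max_t|S_t|=o_p(n)$, by the strong law of large numbers. It follows that, uniformly in $t\le n$,
\[
p_t:=\frac{y_{t-1}-\rho^{t-1}y_0}n=\frac\mu n\sum_{j=0}^{t-2}\rho^j+\frac{u_{t-1}}n=\mu J_c(t/n)+o_p(1).
\]
The same expansion holds for $y_{t-1}/n$. Therefore $\bar y/n\toinp\mu\int J_c$, and the denominator in \eqref{ols} equals $n^3\{\mu^2d+o_p(1)\}$.

The $p_t$ are predictable. Apply Lemma~\ref{clt} ii) with $j=n$ and $w_t=a+a'p_t$, for arbitrary real $a,a'$, so that $\nu=\int(a+a'\mu J_c)^2$. Since $y_0\sum\rho^{t-1}e_t=O_p(n)=o_p(nb_n)$, the Cram\'er--Wold device gives
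\[
\Big(\frac{S_n}{b_n},\ \frac{\sum y_{t-1}e_t}{nb_n}\Big)\toind\Big(W(1),\ \mu\int J_c\,dW\Big).
\]
Substituting in \eqref{ols}, we get the joint convergence
\[
\frac{n^2}{b_n}(\hat\rho-\rho)\toind\frac{Y_2}{\mu d},\qquad
\frac n{b_n}(\hat\mu-\mu)\toind W(1)-\frac{Y_2}d\int J_c=\frac{Y_1}d .
\]
As $b_n^2=n\,l(b_n)$ for large $n$, this is the assertion.
\end{proof}

\section{Concluding remarks}

With $\psi$ in place of the variance, one elementary central limit theorem supplies every normal limit in P1)--P6). It also explains the normalizations. A sum spread over all $n$ errors has scale $b_n$, a geometrically weighted sum spread over about $k$ errors has scale $b_k$, and the sum of products $Q$ has scale $B_n$. The single factor $l(b_n)$ describes all three when the variance is finite, but it no longer does so when $l$ grows like a logarithm. For such errors, tests and confidence regions based on these limits must use $l(b_k)$ and $\tau_n$.

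\end{document}
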